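# Quantum Algorithms for Testing and Learning Juntas in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function on Gaussian space $\mathbb R^n$ is a *linear $k$-junta* if it depends only on the projection of its input to an unknown $k$-dimensional subspace. No bounded number of classical membership queries can test this property, even when $k=1$ and $n=2$, so the known testers assume a bound on surface area. We show that quantum examples remove this obstacle. Our algorithms make no membership queries, and their sample complexity is independent of $n$.

- We test whether an *arbitrary measurable* function is a linear $k$-junta or $\epsilon$-far from one, using $O(k^{3/2}\log k/\epsilon)$ quantum examples and with one-sided error.
- We prove that every one-sided tester needs $\Omega(k^{3/2}/\epsilon)$ quantum examples. We also prove that Fourier sampling, like every method that measures examples one at a time, cannot give a bound independent of $n$.
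- We learn linear juntas up to rotation, and test their subclasses, from a number of quantum examples polynomial in $k$, $1/\epsilon$, and the surface area and VC dimension of the $k$-variable class. For instance, intersections of $k$ halfspaces are testable from $\mathrm{poly}(k/\epsilon)$ examples. For learning, the dependence on surface area is unavoidable.

## I. Introduction

### A. Motivation

Atıcı and Servedio [AS07] showed that $k$-juntas on the Boolean cube can be tested from $O(k/\epsilon)$ quantum examples, in the model of Bshouty and Jackson [BJ99]. Passive quantum data thus achieves a dimension-free bound that classically requires membership queries.

Quantum junta testing on the cube is now well understood. Following [ABRW16], Bao, Gao and Yao [BGY26] determined its query complexity, and their union size tester lowers the number of Fourier samples to $O(k/(\epsilon\log k))$. Caro, Naik and Slote [CNS24] have studied testing from quantum examples more broadly.

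The tester of [AS07] works because the candidate features are known beforehand: it collects variables from Fourier samples and counts them. In much of statistics and machine learning the relevant features are instead unknown linear combinations of the coordinates. Functions of $k$ such features are called linear $k$-juntas, or multi-index models [BH25]. They include intersections of $k$ halfspaces and neural networks with $k$ units in the first layer.

De, Mossel and Neeman [DMN19] asked whether linear juntas can be tested with no dependence on $n$. Classically the answer is no. They obtained a tester by using membership queries and also assuming bounded surface area. We show that with quantum examples neither is needed.

### B. Our results

The Hermite expansion identifies a quantum example with a superposition of symmetric tensors, whose factors we call *particles*. Our tester takes $m$ examples, measures the Young diagram of all their particles together, and accepts if the diagram has at most $k$ rows.

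Our main result, Theorem III.3, is that $m=O(k^{3/2}\log k/\epsilon)$ suffices for every measurable function. A natural problem with unbounded classical query complexity therefore has small quantum sample complexity. Theorem III.6 shows that the bound is optimal for one-sided testers up to the factor $\log k$. If the tester need only reject functions far from linear $2k$-juntas, the two bounds meet at $\Theta(k^{3/2}/\epsilon)$. We do not prove a matching lower bound for two-sided error.

It was suggested in [AS07] that Fourier sampling might be weaker than quantum examples, and [CNS24] confirmed this for a class of bent functions. Observation III.2 shows that for linear juntas every one-at-a-time measurement strategy is weaker by an unbounded factor.

In Section IV we convert quantum examples of a linear junta into labeled examples of its underlying $k$-variable function, without finding the hidden subspace. This yields dimension-free learning and testing algorithms for subclasses.

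The closest earlier result is due to O'Donnell and Wright [OW15]. They showed that counting rows tests whether a mixed state has rank at most $k$ from $\Theta(k^2/\epsilon)$ copies, and that this test is optimal among one-sided tests. In our language, each of their copies holds one particle. A quantum example holds an unbounded number of entangled particles, and only a vanishing fraction of them may lie outside the best subspace. We handle this with an analogue of Forster's transform [For02] for many-particle states, which appears only in the analysis. The exponent drops from $2$ to $3/2$ because Boolean functions have heavy Hermite tails, a fact due to Kindler and O'Donnell [KO12].

Quantum algorithms over Gaussian space have also been given for Hermite sampling [JIS+25] and for learning periodic neurons [LGM25] and halfspaces [KNW26].

Throughout, we count examples and make no claims about running time.

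### C. Organization

Section II sets up the model and the tools. Section III treats testing, Section IV treats learning, and Section V lists open questions.

## II. Preliminaries

### A. The problems and the models

Let $\gamma$ be the standard Gaussian measure. A *concept* is a measurable function $f:\mathbb R^n\to\{-1,1\}$, and $\mathrm{dist}(f,g)=\Pr_{x\sim\gamma}[f(x)\ne g(x)]$. We assume $1\le k\le n$ and read $\log k$ as $\log(k+1)$.

Subspaces of the input space are real, and $P_V$ is the projection onto $V$. A *$V$-junta* is a function of $P_Vx$. A *linear $k$-junta* is a $V$-junta with $\dim V\le k$. Equivalently, it has the form $g\circ U^T$ for an isometry $U:\mathbb R^k\to\mathbb R^n$, and we call $g$ its *link*.

**Property testing.** A tester for a class must accept its members, and reject concepts at distance at least $\epsilon$ from all members, each with probability at least $2/3$. It is *one-sided* if it always accepts members.

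**Learning up to rotation.** Given access to $f=g\circ U^T$, the learner must output $h:\mathbb R^k\to\{-1,1\}$ such that, with probability at least $2/3$, $\mathrm{dist}(h,g\circ R)\le\epsilon$ for some $R\in O(k)$.

**Quantum examples.** A quantum example of $f$ is the state $\int\sqrt{\gamma(x)}\,|x,f(x)\rangle\,dx$. Formally, it is the unit vector $\psi_f\in L^2(\gamma)\otimes\mathbb C^2$ with $\psi_f(x)=|f(x)\rangle$. In the Hadamard basis of the label,
$$\psi_f=\tfrac1{\sqrt2}\big(1\otimes|+\rangle+f\otimes|-\rangle\big).\tag{1}$$
We have $\|\psi_f-\psi_g\|^2=2\,\mathrm{dist}(f,g)$. Also, $m$ copies of unit vectors $a$ and $b$ are at trace distance at most $\sqrt m\,\|a-b\|$.

In particular, our algorithms tolerate replacing $f$ by a step function within distance $o(1/m)$, whose examples fit in finitely many qubits. The number of qubits depends on $f$, but the number of examples does not.

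### B. Harmonic analysis of functions over Gaussian space

See [Jan97] for background. Let $h_d$ be the normalized Hermite polynomial of degree $d$. The map $h_d(\langle v,\cdot\rangle)\mapsto v^{\otimes d}$, for real unit vectors $v$, extends to a unitary identification
$$L^2(\gamma)=\mathcal F_n:=\bigoplus_{d\ge0}\mathrm{Sym}^d(\mathbb C^n).$$
Real functions correspond to real tensors. The tensor factors are the *particles*.

For a contraction $A$, put $\Gamma(A)=\bigoplus_dA^{\otimes d}$, acting trivially on labels. Then $\Gamma(P_V)$ is conditional expectation given $P_Vx$, and $\Gamma(U)\psi_g=\psi_{g\circ U^T}$ for a real isometry $U$.

The observable $N_S$ counts the particles in the subspace $S$, so it is the Hermite degree in the coordinates of $S$. We write $N=N_{\mathbb R^n}$, and use $\Pr_f$ and $\mathbf E_f$ for measurements of $\psi_f$.

For independent $x,y\sim\gamma$, let $x_\theta=P_{S^\perp}x+P_S(x\cos\theta+y\sin\theta)$. Mehler's formula gives
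$$\Delta(\theta):=\Pr[f(x_0)\ne f(x_\theta)]=1-\mathbf E_f\big[(\cos\theta)^{N_S}\big].$$

Part (b) of the next lemma is the argument of [KO12], applied to a subspace.

**Lemma II.1.** Let $f$ be a concept.

(a) If $f$ is $\epsilon$-far from every $V$-junta, then $\Pr_f[N_{V^\perp}\ge1]\ge\epsilon$.

(b) For every subspace $S$ and every $L\ge1$, we have $\Pr_f[N_S>L]\ge \Pr_f[N_S\ge1]/(8\sqrt L)$.

**Proof.** Note that $\Delta(\pi/2)=\Pr_f[N_S\ge1]$. For (a), take $S=V^\perp$ and observe that $x\mapsto f(x_{\pi/2})$ is a $V$-junta for each fixed $y$.

For (b), the pair $(x_\alpha,x_{\alpha+\theta})$ has the same law as $(x_0,x_\theta)$. A union bound therefore gives $\Delta(j\theta)\le j\Delta(\theta)$ for positive integers $j$.

Take $j=\lceil\sqrt{8L}\rceil\le4\sqrt L$, $\theta=\pi/(2j)$ and $u=(\cos\theta)^{N_S}$. Since $0\le\cos2\theta\le\cos^4\theta$,
$$\frac{\Delta(\pi/2)}j\le\Delta(\theta)\le3\Delta(\theta)-\Delta(2\theta)\le\mathbf E_f[2-3u+u^4].$$
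The polynomial is at most $2$ on $[0,1]$ and at most $0$ on $[5/6,1]$. If $N_S\le L$, then $u\ge1-L\theta^2/2\ge1-\pi^2/64>5/6$. So the right side is at most $2\Pr_f[N_S>L]$. ∎

**Fact II.2** (Ledoux; see [KOS08]). If $f$ has Gaussian surface area at most $s$, then $\Pr_f[N\ge L]=O(s/\sqrt L)$. Balls have surface area $O(1)$, and intersections of $k$ halfspaces have surface area $O(\sqrt{\log k})$.

### C. Additional tools

**Fact II.3** (See [CS06]). Fix tensors $a\in(\mathbb C^k)^{\otimes M}$ and $b\in(\mathbb C^k)^{\otimes M'}$, and let $U:\mathbb R^k\to\mathbb R^n$ be a uniformly random isometry. The operator $\mathbf E\,|U^{\otimes M}a\rangle\langle U^{\otimes M'}b|$ is zero if $M+M'$ is odd. If $M+M'=2q$, then as $n\to\infty$ it equals
$$n^{-q}\sum_\pi(c_\pi+o(1))D_\pi .$$
Here $\pi$ ranges over pairings of the $M$ ket and $M'$ bra indices, and $c_\pi$ is the contraction of $a\otimes\bar b$ along $\pi$. The matrix $D_\pi$ has entry $1$ when all paired indices agree, and $0$ otherwise.

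If $e$ of the pairs are ket–ket or bra–bra, then $D_\pi$ is a tensor product of $q-e$ identities and $e$ vectors or covectors of norm $\sqrt n$. Its trace norm is therefore $n^{q-e/2}$.

The *heterodyne measurement* on $\mathcal F_k$ has outcomes $z\in\mathbb C^k$ and effects $\pi^{-k}|z\rangle\langle z|\,dz$, where $|z\rangle=e^{-|z|^2/2}\bigoplus_dz^{\otimes d}/\sqrt{d!}$ (see [W+12]). It has the following standard properties.

**Fact II.4.** Let $\zeta$ be the heterodyne outcome on $\psi_g$.

(i) For $W\in U(k)$, the outcome on $\Gamma(W)\psi_g$ has the law of $W\zeta$.

(ii) $\mathrm{Re}\,\zeta$ is distributed as the average of a measurement of $x$ and an independent standard Gaussian. Hence $\mathrm{Re}\,\zeta\sim\mathcal N(0,I/2)$.

(iii) For $S\neq0$, the variable $|P_S\zeta|^2$ has a Gamma distribution with random shape $N_S+\dim S$. A Gamma variable of shape $a$ has median above $a-1$, so $\Pr[|P_S\zeta|^2>L]\ge\frac12\Pr_g[N_S>L]$.

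### D. The row measurement

**Fact II.5** (Schur–Weyl duality; see [FH91]). There is a decomposition
$$(\mathbb C^n)^{\otimes M}=\bigoplus_\lambda\mathcal Q^n_\lambda\otimes\mathcal S_\lambda$$
over Young diagrams with $M$ boxes and at most $n$ rows. The $\mathcal Q_\lambda^n$ are inequivalent irreducible representations of $U(n)$. The $\mathcal S_\lambda$ are inequivalent irreducible representations of the permutations of the particles, and do not depend on $n$. For any linear map $A$, the map $A^{\otimes M}$ acts only on the first factors. Moreover:

(i) If $\lambda$ has at least $r$ rows, then $\mathcal S_\lambda$ contains a nonzero vector antisymmetric in any $r$ prescribed particles.

(ii) The sum of all transpositions acts on $\mathcal S_\lambda$ as the scalar $\sum_{(i,j)\in\lambda}(j-i)$.

(iii) For $r,d\ge1$, only the diagrams $(d+1,1^{r-1})$ and $(d,1^r)$ occur in $\Lambda^r\otimes\mathrm{Sym}^d$.

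Let $\ell$ be the observable giving the number of rows of $\lambda$, with spectral projections $\Pi_{\le r}$ and $\Pi_{>r}$. These projections are central elements of the group algebra of the permutations. They therefore preserve each space $\mathrm{Sym}^{d_1}\otimes\dots\otimes\mathrm{Sym}^{d_m}$, and so $\ell$ is an observable on $m$ examples. It commutes with the degree of each example and with the row count of any subcollection of the particles.

**Lemma II.6.** The range of $\Pi_{\le r}$ is the closed complex span of the states whose particles all lie in one real subspace of dimension at most $r$. In particular, discarding particles cannot increase $\ell$.

**Proof.** It suffices to work in $(\mathbb C^n)^{\otimes M}$ with $r\le n$, and then symmetrize within each example. The diagrams occurring in $(\mathbb C^r)^{\otimes M}$ are those with at most $r$ rows. By irreducibility, the vectors $A^{\otimes M}u$, with $u\in(\mathbb C^r)^{\otimes M}$ and $A\in\mathbb C^{n\times r}$, span the range of $\Pi_{\le r}$. Real matrices $A$ give the same span, since a polynomial in $A$ that vanishes on real matrices vanishes identically. ∎

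## III. Testing linear juntas

The classical situation is as follows.

**Theorem III.1** (See [DMN19]). Linear $k$-juntas of surface area at most $s$ can be distinguished from concepts $\epsilon$-far from all linear $k$-juntas with $\mathrm{poly}(k,s,1/\epsilon)$ membership queries. For $k=1$, $n=2$ and some constant $\epsilon$, nonadaptive algorithms need $s^{\Omega(1)}$ queries.

An adaptive algorithm with $q$ queries can be simulated with $2^q$ nonadaptive ones. So when $s$ is unrestricted, no finite number of classical queries suffices.

### A. A first approach

One might imitate [AS07] by drawing Fourier or Hermite samples. The next observation rules this out. The partial transposition argument is of the kind used by Harrow [Har23].

**Observation III.2.** For $k=2$ and some constant $\epsilon>0$, no tester that measures its examples one at a time, even adaptively, has sample complexity independent of $n$.

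**Proof.** Put $b_i=\mathrm{sgn}(x_i)$ and define concepts on $\mathbb R^4$ by
$$g_0=b_1b_3,\qquad g_1=\tfrac12(b_1b_3+b_2b_3+b_1b_4-b_2b_4).$$
Both have mean zero, and they have equal Hermite weight in every degree. Let $f_i=g_i\circ U^T$ for a random isometry $U$. Then $f_0$ is a linear $2$-junta. The degree-two part of $f_1$ is a matrix of rank four with fixed singular values, so $f_1$ is $\Omega(1)$-far from linear $2$-juntas.

Fix $m$, and let $E$ be the acceptance operator. Both $E$ and $I-E$ are positive combinations of tensor products of positive operators. Hence transposing $E$ on any one example leaves its norm at most $1$.

Truncate each example at a large constant degree, which costs an arbitrarily small error uniformly in $n$. Expand the averaged input state by Fact II.3. A pairing with a ket–ket or bra–bra pair contributes $O(n^{-1/2})$ to the acceptance probability. So does a pairing that joins a ket and a bra of different examples, because transposing one of those examples creates such a pair.

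For the remaining pairings, $c_\pi$ is a product over examples of inner products between components of equal degree. By (1), these depend only on the mean and the degree weights of $g_i$. The two acceptance probabilities therefore differ by $o(1)$ as $n\to\infty$. ∎

### B. A testing algorithm using $O(k^{3/2}\log k/\epsilon)$ quantum examples

The **row test** measures $\ell$ on $m$ examples and accepts if and only if $\ell\le k$.

**Theorem III.3.** The row test accepts every linear $k$-junta with probability $1$. Let $K\ge k$, and let $f$ be any concept that is $\epsilon$-far from all linear $K$-juntas. Then the test rejects $f$ with probability at least $2/3$ whenever
$$m\ge\frac{96(K+1)\sqrt k}{\epsilon}\sum_{r=0}^k\frac1{K+1-r}.$$
This bound is $O(k^{3/2}\log k/\epsilon)$ for $K=k$, and $O(k^{3/2}/\epsilon)$ for $K=2k$.

The first assertion follows from Lemma II.6. For the second, we imagine deleting particles so that the survivors are evenly spread over many directions. Deletion can only make rejection less likely, and evenly spread particles create new rows quickly. The right deletion rule depends on $f$ at arbitrarily fine scales, but the tester never has to find it.

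A *graded state* is a sequence $\sigma=(\sigma_d)_{d\ge0}$ of positive operators on $\mathrm{Sym}^d(\mathbb C^n)$ whose traces sum to $1$. Let $\sigma_d^{(1)}$ be the partial trace of $\sigma_d$ over all particles but one. Define the $n\times n$ matrix
$$\tau(\sigma)=\sum_{d\ge1}\frac d{d+k}\,\sigma_d^{(1)},\qquad\text{so that}\qquad\operatorname{tr}\tau(\sigma)=\mathbf E_\sigma\frac N{N+k}.$$

For a real matrix $0\preceq B\preceq I$, the *$B$-filter* measures each particle with the Kraus operators $B^{1/2}$ ("keep") and $(I-B)^{1/2}$ ("drop"), and discards the dropped particles. It maps a graded state $\rho$ to a graded state $\rho_B$.

**Lemma III.4** (Flattening). Let $\rho$ be a real graded state of bounded degree, and let $\beta>0$. Suppose that
$$\mathbf E_\rho\frac{N_{V^\perp}}{N_{V^\perp}+k}\ge\beta\qquad\text{whenever }\dim V\le K.\tag{2}$$
Then for some $B$ we have $\tau(\rho_B)\preceq\frac\beta{K+1}I$ and $\operatorname{tr}\tau(\rho_B)\ge\beta$.

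**Proof.** Put $\delta=\beta/(K+1)$ and $\phi(d)=\sum_{j=1}^d\frac1{j+k}$. Consider the nonnegative function
$$\Phi(B)=\mathbf E_{\rho_B}\,\phi(N)=\sum_d\sum_{J\subseteq[d]}\phi(|J|)\operatorname{tr}\!\big[\rho_d\;B^{\otimes J}\otimes(I-B)^{\otimes J^c}\big].$$
It is a polynomial in $B$. To differentiate in a direction $H$, pair each set $J$ containing a particle $i$ with the set $J\setminus i$. The derivative is
$$\sum_d\sum_{J\subseteq[d]}\sum_{i\in J}\frac1{|J|+k}\operatorname{tr}\!\big[\rho_d\;H_i\otimes B^{\otimes J\setminus i}\otimes(I-B)^{\otimes J^c}\big].$$
For $H=B^{1/2}uu^TB^{1/2}$, this is exactly $u^T\tau(\rho_B)u$.

Minimize $\Phi(B)-\delta\ln\det B$ over real $0\prec B\preceq I$. The minimum is attained, because the objective tends to infinity as $B$ becomes singular. Let $B$ be a minimizer, and let $\tau=\tau(\rho_B)$, which is real and symmetric. The derivative of the objective in the above direction $H$ is
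$$u^T\tau u-\delta|u|^2 .$$
The direction $-H$ is always feasible, so $\tau\preceq\delta I$.

Let $V$ be the span of the eigenvectors of $B$ with eigenvalue less than $1$. For $u\in V$ the direction $+H$ is also feasible, so $u^T\tau u=\delta|u|^2$. If $\dim V\ge K+1$, this gives $\operatorname{tr}\tau\ge(K+1)\delta=\beta$.

Otherwise $\dim V\le K$. In an eigenbasis of $B$, the filter keeps every particle lying in $V^\perp$. The number of survivors thus stochastically dominates $N_{V^\perp}$, and (2) gives $\operatorname{tr}\tau\ge\beta$. ∎

**Lemma III.5** (Growth). Let $\omega$ be any state of $M$ particles with $\ell=r\le k$. Let $\sigma$ be a graded state with $\tau(\sigma)\preceq\delta I$ and $\operatorname{tr}\tau(\sigma)\ge\beta$. Then $\omega\otimes\sigma$ has $\ell>r$ with probability at least $\beta-r\delta$.

**Proof.** If $r=0$, the probability is $\Pr_\sigma[N\ge1]\ge\beta$. So assume $r\ge1$.

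The probability has the form $\operatorname{tr}(E\omega)$, where $E$ commutes with permutations of the $M$ old particles. Thus $E=\bigoplus_\lambda E_\lambda\otimes I$. Its least eigenvalue on the space $\ell=r$ is attained on a whole subspace $v\otimes\mathcal S_\lambda$. By Fact II.5(i), we may therefore assume that $\omega$ is antisymmetric in its first $r$ particles. By Lemma II.6, we may then discard the other old particles.

Fix $d\ge1$. On $\Lambda^r\otimes\mathrm{Sym}^d$, let $X$ be the sum of the $rd$ transpositions that exchange an old particle with a new one. The remaining transpositions sum to the scalar $\binom d2-\binom r2$. By Fact II.5(ii), $X$ equals $d$ on the diagram $(d+1,1^{r-1})$ and $-r$ on the diagram $(d,1^r)$. By Fact II.5(iii), on this space
$$\Pi_{>r}=\frac{d-X}{d+r}.$$

Let $G$ be $r$ times the one-particle marginal of $\omega$, so that $G\succeq0$ and $\operatorname{tr}G=r$. Then $\operatorname{tr}[X(\omega\otimes\sigma_d)]=d\operatorname{tr}[G\sigma_d^{(1)}]$, and the probability equals
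$$\sum_{d\ge1}\frac d{d+r}\operatorname{tr}\big[(I-G)\sigma_d^{(1)}\big].$$
Each term is itself a probability, hence nonnegative. Since $r\le k$, the sum is at least $\operatorname{tr}[(I-G)\tau(\sigma)]\ge\beta-r\delta$. ∎

**Proof of Theorem III.3.** Put $\beta=\epsilon/(32\sqrt k)$. Whenever $\dim V\le K$, Lemma II.1 gives
$$\mathbf E_f\frac{N_{V^\perp}}{N_{V^\perp}+k}\ge\frac12\Pr_f[N_{V^\perp}>k]\ge2\beta .$$

Choose $d_0$ with $\Pr_f[N>d_0]\le\beta$. Form a graded state $\rho$ from $\psi_f$ by discarding the label, measuring $N$, and discarding all particles if $N>d_0$. Then $\rho$ satisfies (2). Take $B$ from Lemma III.4, and put $\sigma=\rho_B$ and $\delta=\beta/(K+1)$.

We claim that
$$\Pr\big[\ell>k\text{ on }\psi_f^{\otimes m}\big]\ge\Pr\big[\ell>k\text{ on }\sigma^{\otimes m}\big].\tag3$$
The right side is the expectation in $\psi_f^{\otimes m}$ of an operator $0\preceq E\preceq I$, which describes processing every example as above and then finding $\ell>k$. If all input particles lie in a $k$-dimensional subspace $V$, then all survivors lie in $B^{1/2}V$, so this outcome is impossible. By Lemma II.6, $E$ vanishes on the range of $\Pi_{\le k}$. Hence $E\preceq\Pi_{>k}$, which proves (3).

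Now reveal copies of $\sigma$ one by one, and let $\ell_t$ be the row count of the first $t$. These observables and the degrees all commute, so measuring them in order does not change the law of $\ell_m$. The sequence $\ell_t$ is nondecreasing.

Given any history with $\ell_t=r\le k$, Lemma III.5 shows that the next copy raises the count with probability at least $(K+1-r)\delta$. The expected number of copies until the count exceeds $k$ is therefore at most
$$\sum_{r=0}^k\frac1{(K+1-r)\delta}\le\frac m3.$$
Markov's inequality and (3) finish the proof. ∎

The same proof with Hermitian $B$ applies to any mixed state of $n$ bosonic modes, with no energy bound. Suppose that every $k$-dimensional space of modes misses some particle with probability at least $\epsilon$. Then we may take $\beta=\epsilon/(2k+2)$, and the row test rejects after $O(k^2\log k/\epsilon)$ copies.

### C. An $\Omega(k^{3/2}/\epsilon)$ lower bound for one-sided testers

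**Theorem III.6.** There are constants $c,\epsilon_0>0$ with the following property. Let $K\ge k$, $n\ge2K+1$ and $\epsilon\le\epsilon_0$. Suppose an algorithm always accepts linear $k$-juntas, and rejects concepts $\epsilon$-far from linear $K$-juntas with probability at least $2/3$. Then it uses more than $ck^{3/2}/\epsilon$ quantum examples.

We first show that the row test is the best one-sided tester on every input. This needs an argument, because a tester is only required to accept *Boolean* juntas.

**Lemma III.7.** An $m$-example algorithm that always accepts linear $k$-juntas rejects each concept $f$ with probability at most $\|\Pi_{>k}\psi_f^{\otimes m}\|^2$.

**Proof.** Let $E$ be the rejection operator, and use (1) to define $\psi_g$ for $[-1,1]$-valued $g$.

Fix $V$ of dimension $k$. Since $\gamma$ has no atoms, every $[-1,1]$-valued $V$-junta $g$ is a weak limit of Boolean $V$-juntas $g_i$. Testing against product vectors shows that $\psi_{g_i}^{\otimes m}\to\psi_g^{\otimes m}$ weakly. Each $\psi_{g_i}^{\otimes m}$ lies in the weakly closed space $\ker E$, and hence so does $\psi_g^{\otimes m}$.

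Let $T$ be the average of $\Gamma(P_V)^{\otimes m}$ over a uniformly random $k$-dimensional $V$. For $j\ge1$, the vector $T^j\psi_f^{\otimes m}$ is an average of vectors $\psi_g^{\otimes m}$ of the kind just considered. So it lies in $\ker E$.

We have $0\preceq T\preceq I$, and by Lemma II.6 the kernel of $T$ is the range of $\Pi_{>k}$. Therefore
$$\Pi_{\le k}\psi_f^{\otimes m}=\lim_{j\to\infty}\big(I-(I-T)^j\big)\psi_f^{\otimes m}\in\ker E .$$
The lemma follows because $0\preceq E\preceq I$. ∎

**Proof of Theorem III.6.** Let $h(y)=\mathrm{sgn}(|y|^2-2K)$ on $\mathbb R^{2K}$. By rotational symmetry, its distance from linear $K$-juntas is the least error in predicting the sign of $Y_1+Y_2$ from $Y_1$, where $Y_1,Y_2$ are independent centered $\chi^2_K$ variables. This error is positive for each $K$, and it tends to $1/4$ by the central limit theorem. So it is at least an absolute constant $\epsilon_0$.

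Choose an interval $J$ with $\gamma(J)=\epsilon/\epsilon_0$. Let $f(x)=h(x_1,\dots,x_{2K})$ when $x_n\in J$, and $f(x)=1$ otherwise. Fixing coordinates of a linear $K$-junta leaves a linear $K$-junta, so $f$ is $\epsilon$-far from all of them. For $S=e_n^\perp$, Fact II.2 gives
$$\Pr_f[N_S\ge L]=\gamma(J)\Pr_h[N\ge L]=O(\epsilon/\sqrt L)\qquad(L\ge1).\tag4$$

Let $m\le ck^{3/2}/\epsilon$, and consider the following projective measurement. First measure $d_j=N_S$ on each example $j$, and call the example *heavy* if $d_j>k$. Let $a$ be the number of heavy examples. Then measure the row count $\ell'$ of the $S$-particles of the other examples.

The space $\mathrm{Sym}^d$ is spanned by real powers $v^{\otimes d}$, so each heavy example accounts for one dimension. The particles along $e_n$ account for one more. By Lemma II.6, all outcomes with $a+\ell'+1\le k$ lie inside the range of $\Pi_{\le k}$. With $r=\lceil k/2\rceil$, this yields
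$$\|\Pi_{>k}\psi_f^{\otimes m}\|^2\le\Pr[a>k/2]+\Pr[\ell'\ge r].$$
By (4), $\mathbf E\,a=O(ck)$, so the first term is $O(c)$.

For the second term, let $A_F$ be the antisymmetrizing projection on a set $F$ of $r$ of the particles counted by $\ell'$. The sum $\sum_FA_F$ is central, so it is a scalar on each $\mathcal S_\lambda$. By Fact II.5(i), this scalar is at least $1$ when $\lambda$ has at least $r$ rows. Hence $\Pr[\ell'\ge r]$ is at most the expectation of $\sum_FA_F$.

If $F$ contains two particles of one example, then $A_F$ has expectation zero. Otherwise, given the degrees, its particles are in a product state. The expectation is then at most $1/r!$, because a Gram determinant of unit vectors is at most $1$.

Put $\mu=m\,\mathbf E[d_1\mathbf 1_{d_1\le k}]$. Summing (4) over $L\le k$ gives $\mu=O(ck^2)$. Thus, for small $c$,
$$\Pr[\ell'\ge r]\le\binom mr\Big(\frac\mu m\Big)^r\frac1{r!}\le\Big(\frac{e^2\mu}{r^2}\Big)^r=O(c).$$
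By Lemma III.7, the algorithm rejects $f$ with probability $O(c)$, which is below $2/3$ for small $c$. ∎

## IV. Learning linear juntas

### A. Known results

Let $\mathcal C$ be a class of concepts on $\mathbb R^k$ that is closed under $O(k)$. Let $\mathcal C_n$ be the class of linear $k$-juntas on $\mathbb R^n$ with links in $\mathcal C$.

If all members of $\mathcal C$ have surface area at most $s$, then $\mathcal C_n$ can be learned up to rotation and tested with $(sk/\epsilon)^{O(k)}$ membership queries [DMN19]. A later tester [DMN21] uses $k^{\mathrm{poly}(s/\epsilon)}$ queries. With classical random examples, even testing halfspaces takes $\tilde\Omega(\sqrt n)$ examples [BBBY12].

### B. A new learning algorithm

**Theorem IV.1.** Suppose $\mathcal C$ has VC dimension at most $D$ and its members have surface area at most $s$, where $D,s\ge1$. Then $\mathcal C_n$ can be learned up to rotation from
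$$m=\tilde O(k^{5/2}s^2\epsilon^{-7})+O(D\epsilon^{-2})$$
quantum examples. It can be tested from $O(mk^{3/2}\log k)$ quantum examples, with no assumption on the input concept.

For intersections of $k$ halfspaces we have $D=O(k^2\log k)$, so the tester uses $\tilde O(k^4\epsilon^{-7})$ examples.

We follow the plan of testing by implicit learning [DLM+07], and manufacture examples of the link. A standard use of Schur–Weyl duality removes the ambient space, but applies an unknown *complex* unitary to the particles. To undo it, we use the fact that heterodyne outcomes on a quantum example have Gaussian real parts and heavy-tailed imaginary parts.

> **Algorithm 1: Extracting examples of the link.**
>
> **Input:** $m_1+t$ quantum examples. Put $T=\sqrt k+\sqrt{\ln(100m_1)}$.
>
> **Stage 1.** Measure the Young diagram $\lambda$ of all the particles, without measuring individual degrees. Abort if it has more than $k$ rows. Replace the register $\mathcal Q_\lambda^n$ by the maximally mixed state on $\mathcal Q^k_\lambda$. Regard the result as a state of $m_1+t$ registers $\mathcal F_k\otimes\mathbb C^2$.
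>
> **Stage 2.** Heterodyne $m_1$ registers, obtaining $z_1,\dots,z_{m_1}$. Choose $\hat W\in U(k)$ with $|\mathrm{Re}(\hat W^*z_j)|\le T$ for all $j$. Abort if there is none.
>
> **Stage 3.** Apply $\Gamma(\hat W^*)$ to each of the other $t$ registers, and measure its point and label.

**Lemma IV.2.** Let $0<\eta<1$ and $d\ge1$. There is $m_1=\tilde O(k^{5/2}d\,\eta^{-3/2})$ such that the following holds for every $f=g\circ U^T$ with $\Pr_f[N>d]\le\eta$. With probability at least $0.98$, Algorithm 1 outputs $t$ independent draws from a distribution within total variation distance $3\sqrt\eta$ of that of $(y,g(R^Ty))$, where $y\sim\gamma$. The distribution and the matrix $R\in O(k)$ are random, but common to all $t$ draws.

**Proof.** By Fact II.5, the input space is $\bigoplus_\lambda\mathcal Q^n_\lambda\otimes\mathcal M_\lambda$. The spaces $\mathcal M_\lambda$, which include the labels, do not depend on $n$, and $U$ acts only on the first factors.

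Stage 1 therefore has the same output on examples of $f$ as on examples of $g$. By Schur's lemma, this output is the mixture of the states $(\Gamma(W)\psi_g)^{\otimes(m_1+t)}$ over Haar-random $W\in U(k)$. Fix $W$. Then $z_j=W\zeta_j$, where the $\zeta_j$ are independent heterodyne outcomes on $\psi_g$.

Set
$$\theta=\sqrt\eta/d,\qquad L=(5T/\theta)^2,\qquad\alpha=\eta/(16\sqrt L).$$
Each of the following events has probability at least $0.99$.

1. All $j$ satisfy $|\mathrm{Re}\,\zeta_j|\le T$. This follows from Fact II.4(ii) and Gaussian concentration. In particular, $W$ is a valid choice in Stage 2.
2. Every set $\{\zeta:|P_S\zeta|^2>L\}$ of probability at least $\alpha$ contains some $\zeta_j$. These sets are halfspaces in the entries of $\mathrm{Re}(\zeta\zeta^*)$, so their VC dimension is at most $k^2+1$. By the $\epsilon$-net theorem [BEHW89], $O(k^2\alpha^{-1}\log\alpha^{-1})$ samples suffice. Since $\alpha^{-1}=80Td\eta^{-3/2}$, an $m_1$ of the stated size meets this requirement.

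Assume both events, and put $Z=\hat W^*W$. The matrix $Z^TZ$ is symmetric and unitary, so it equals $e^{2iA}$ for a real symmetric $A$ with $\|A\|\le\pi/2$. Then $R=Ze^{-iA}$ is unitary and satisfies $R^TR=I$. Hence $R\in O(k)$, and
$$\mathrm{Re}(\hat W^*z_j)=R\big(\cos A\;\mathrm{Re}\,\zeta_j-\sin A\;\mathrm{Im}\,\zeta_j\big).$$
It follows that $|\sin A\;\mathrm{Im}\,\zeta_j|\le2T$ for every $j$.

Let $S$ be the span of the eigenvectors of $A$ whose eigenvalues exceed $\theta$ in absolute value. Then $|P_S\zeta_j|\le T+2T/\sin\theta\le\sqrt L$ for every $j$. Lemma II.1(b), Fact II.4(iii) and the second event give
$$\Pr_g[N_S\ge1]\le8\sqrt L\,\Pr_g[N_S>L]\le16\sqrt L\,\alpha=\eta .$$

In the Hermite basis associated with the eigenvectors of $A$, the operator $\Gamma(e^{iA})$ is diagonal. On basis vectors with $N_S=0$ and $N\le d$, its phase has absolute value at most $d\theta=\sqrt\eta$. The other basis vectors carry weight at most $2\eta$ in $\psi_g$. Thus
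$$\|\Gamma(e^{iA})\psi_g-\psi_g\|^2\le\eta+8\eta.$$
Stage 3 measures independent copies of $\Gamma(R)\Gamma(e^{iA})\psi_g$, which is within $3\sqrt\eta$ of $\psi_{g\circ R^T}$. ∎

**Proof of Theorem IV.1.** Put $\eta=(\epsilon/30)^2$. By Fact II.2, there is $d=O(s^2/\eta^2)$ with $\Pr_g[N>d]\le\eta/2$ for all $g\in\mathcal C$.

Run Algorithm 1 with $t=O(D/\epsilon^2)$, and let $h\in\mathcal C$ minimize the empirical error on its output. Whenever Lemma IV.2 applies, VC uniform convergence shows that with probability at least $0.97$,
$$\big|\,\text{empirical error of }h'-\mathrm{dist}(h',g\circ R^T)\big|\le\epsilon/5\qquad\text{for all }h'\in\mathcal C.\tag5$$
If $g\in\mathcal C$, then $h$ has empirical error at most $\epsilon/5$, and so $\mathrm{dist}(h,g\circ R^T)\le2\epsilon/5$. This proves the learning claim.

The tester performs three checks on fresh examples, and accepts if all of them pass. Let $m'=O(m)$ be the number of examples used by the last two.

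1. Run the row test with distance parameter $\epsilon'=10^{-5}/m'$.
2. Measure $N$ on $O(1/\eta)$ examples, and check that at most a $3\eta/4$ fraction of the outcomes exceed $d$.
3. Run the learner, and check that it does not abort and that $h$ has empirical error at most $\epsilon/3$.

A member of $\mathcal C_n$ passes with probability at least $0.96$, by a Chernoff bound and (5).

Now let $f$ be $\epsilon$-far from $\mathcal C_n$. If $f$ is $\epsilon'$-far from linear $k$-juntas, the first check rejects with probability at least $2/3$.

Otherwise $f$ is within $\epsilon'\le\epsilon/4$ of some $f'=g\circ U^T$. We may analyze the last two checks on $f'$, at a cost of $\sqrt{2m'\epsilon'}<0.01$ in probability. If $\Pr_{f'}[N>d]>\eta$, the second check rejects with probability at least $0.99$. If not, Lemma IV.2 applies. Under (5), passing the third check would put $f$ within $\epsilon/3+\epsilon/5+\epsilon/4<\epsilon$ of $\mathcal C_n$. So the third check rejects with probability at least $0.97$. ∎

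### C. Lower bounds

In view of Theorem III.3, one might hope to remove $s$ from Theorem IV.1 as well. This is impossible. The example below is a form of the Talbot self-imaging effect in optics [BK96].

**Observation IV.3.** Let $g(y)=\mathrm{sgn}\cos(sy)$ with $s\ge1$. The class $\mathcal C=\{g,-g\}$ has VC dimension $1$ and surface area $O(s)$. For sufficiently large $n$, learning $\mathcal C_n$ up to rotation with $\epsilon=1/3$ takes $\Omega(s^{2/3})$ quantum examples.

**Proof.** Since $g$ is even, a learner distinguishes $g\circ U^T$ from $-g\circ U^T$ for random $U$.

Put $\theta=\pi/s^2$. On the function $u_j(y)=e^{ijsy}$, the degree $N$ is Poisson with mean $j^2s^2$. For odd $j$ we have $e^{i\theta j^2s^2}=-1$, so
$$\|e^{i\theta N}u_j+u_j\|\le\theta\sqrt{\mathrm{Var}\,N}=\pi|j|/s.$$

The Fourier series of $g$ involves only odd $j$, with coefficients $O(1/|j|)$. Its tail beyond $|j|=J$ has norm $O(J^{-1/2})$ in $L^2(\gamma)$, because $sy \bmod 2\pi$ has bounded density. Taking $J=s^{2/3}$ and using (1),
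$$\|e^{i\theta N}\psi_g-\psi_{-g}\|=O(J/s+J^{-1/2})=O(s^{-1/3}).$$

Now fix $m$, apply $\Gamma(U)^{\otimes m}$, and average over $U$. The states obtained from $\psi_g$ and from $e^{i\theta N}\psi_g$ differ only in blocks whose ket and bra have different total degrees. After truncating the degree, Fact II.3 shows that these blocks vanish in trace norm as $n\to\infty$. The averaged states for $g$ and $-g$ are therefore at trace distance $O(\sqrt m\,s^{-1/3})+o(1)$. ∎

## V. Conclusion

Quantum examples can test whether a function is low-dimensional when the basis is unknown and nothing is assumed about smoothness, a task beyond any bounded number of classical queries. The one-sided sample complexity is $k^{3/2}/\epsilon$ up to a factor of $\log k$.

Three questions remain. Can that factor be removed when $K=k$? Can two-sided error improve the exponent $3/2$? Can the row test be implemented in time polynomial in the number of qubits of the discretized examples?
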